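# A SHORT PROOF OF THE ANGLE BOUNDS FOR SUPPORT VECTOR MACHINES WITH DIFFERENT NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing the $L_2$ norm in a support vector machine (SVM) by the $L_p$ norm rotates both the estimator and the point of the convex hull of the examples nearest the origin. Ikeda and Murata proved that, in dimension $M$, each rotation has cosine at least $M^{-|(p-2)/2p|}$. We show that the product of the two cosines already satisfies this bound. The stronger statement is easier to prove: it comes from multiplying two instances of one optimality condition, with no distinction between $p<2$ and $p>2$.

## 1. INTRODUCTION

The margin of an SVM can be measured in any $p$-norm [1, 2], and one would like to know how far the classifier can move when $p$ is changed. The $\nu$-SVM [3] is well suited to this question, because training it amounts to finding a nearest point in a convex set [4, 5].

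Ikeda and Murata [6, Theorems 1 and 2] used this description to bound the angle $\theta$ between the nearest points and the angle $\eta$ between the estimators for the 2-norm and the $p$-norm. They treat the two angles separately and divide each argument into the cases $p<2$ and $p>2$. This makes four chains of inequalities, the last of which is left to the reader. These are the only earlier proofs known to us. The same authors have a journal article on the subject [7], whose text we have not been able to consult.

In this paper, one computation replaces the four chains. Its ingredients are standard, and the two convexity inequalities it uses appear in [6], one in each proof. The new step is to multiply them. The Euclidean nearest point then cancels, so the lengths of the two nearest points never have to be compared. No result of [6] is assumed.

In the following, $'$ is the transpose, $1<p<\infty$, and

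$$\frac1p+\frac1q=1,\qquad \delta=\left|1-\frac2p\right|\in[0,1). \tag{1}$$

## 2. THE ν-SVM IN THE p-NORM

Given inputs $\boldsymbol x^{(n)}\in\mathbb R^M$ with labels $y^{(n)}=\pm1$, $n=1,\dots,N$, put $\boldsymbol f^{(n)}=y^{(n)}\boldsymbol x^{(n)}$. For a constant $C\ge1/N$, the machine studied in [6] is

$$\min_{\boldsymbol w,\boldsymbol\xi,\beta}\ \frac1q\|\boldsymbol w\|_q^q+C\sum_n\xi_n-\beta\qquad\text{s.t. }\ \boldsymbol w'\boldsymbol f^{(n)}\ge\beta-\xi_n,\quad \xi_n\ge0. \tag{2}$$

The associated reduced convex hull is

$$F=\Big\{\sum_n\alpha_n\boldsymbol f^{(n)}\ \Big|\ \sum_n\alpha_n=1,\ 0\le\alpha_n\le C\Big\}. \tag{3}$$

Hard margins correspond to $C\ge1$, where $F$ is the ordinary convex hull. We assume $\boldsymbol 0\notin F$, since otherwise the nearest points vanish and the angles are undefined.

## 3. OPTIMALITY OF THE NEAREST POINT

The function $\frac1p\|\boldsymbol v\|_p^p$ is differentiable and strictly convex, so it has a unique minimizer $\boldsymbol v_p$ on the compact convex set $F$. This is the *nearest point*. The *estimator* $\boldsymbol w_p$ is the gradient of the function at that point:

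$$(w_p)_i=\operatorname{sgn}\big((v_p)_i\big)\,|(v_p)_i|^{p-1}. \tag{4}$$

In particular, $\boldsymbol w_2=\boldsymbol v_2$. For $\boldsymbol v\in F$, the segment from $\boldsymbol v_p$ to $\boldsymbol v$ lies in $F$, so the derivative at $\boldsymbol v_p$ in the direction $\boldsymbol v-\boldsymbol v_p$ is non-negative. That is,

$$\boldsymbol w_p'\boldsymbol v\ \ge\ \boldsymbol w_p'\boldsymbol v_p=\|\boldsymbol v_p\|_p^p\qquad\text{for all }\boldsymbol v\in F. \tag{5}$$

Formula (4) is the estimator of [6], up to a normalization that does not affect angles. For completeness we check that it solves (2), although the proof of the bounds does not use this. For fixed $\boldsymbol w$, linear programming duality shows that the largest feasible value of $\beta-C\sum_n\xi_n$ is $\min_{\boldsymbol v\in F}\boldsymbol w'\boldsymbol v$. Thus (2) minimizes the left-hand side of

$$\frac1q\|\boldsymbol w\|_q^q-\min_{\boldsymbol v\in F}\boldsymbol w'\boldsymbol v\ \ge\ \frac1q\|\boldsymbol w\|_q^q-\boldsymbol w'\boldsymbol v_p. \tag{6}$$

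The right-hand side is strictly convex, and its gradient vanishes at $\boldsymbol w_p$ because $(p-1)(q-1)=1$. The two sides agree at $\boldsymbol w_p$ by (5). Hence $\boldsymbol w_p$ is the unique optimal $\boldsymbol w$.

## 4. A JOINT BOUND FOR THE TWO ANGLES

The angles in question are given by

$$\cos\theta=\frac{\boldsymbol v_2'\boldsymbol v_p}{\|\boldsymbol v_2\|_2\|\boldsymbol v_p\|_2},\qquad \cos\eta=\frac{\boldsymbol w_2'\boldsymbol w_p}{\|\boldsymbol w_2\|_2\|\boldsymbol w_p\|_2}. \tag{7}$$

**Theorem 1** *For every $p\in(1,\infty)$,*

$$\min\{\cos\theta,\cos\eta\}\ \ge\ \cos\theta\cos\eta\ \ge\ M^{-\delta/2}=M^{-\left|\frac{p-2}{2p}\right|}. \tag{8}$$

This contains both theorems of [6], for hard and soft margins alike.

**Proof** Rescaling $F$ by a positive factor changes neither angle, so we may assume that the numbers $t_i=|(v_p)_i|^p$ sum to $1$. Then (5), for the exponents $2$ and $p$ respectively, gives

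$$\boldsymbol v_2'\boldsymbol v_p\ge\|\boldsymbol v_2\|_2^2,\qquad \boldsymbol v_2'\boldsymbol w_p\ge1. \tag{9}$$

Hence both cosines lie in $(0,1]$, and each is at least their product. Multiplying the two inequalities, we get

$$\cos\theta\cos\eta=\frac{(\boldsymbol v_2'\boldsymbol v_p)(\boldsymbol v_2'\boldsymbol w_p)}{\|\boldsymbol v_2\|_2^2\,\|\boldsymbol v_p\|_2\|\boldsymbol w_p\|_2}\ \ge\ \frac1{\|\boldsymbol v_p\|_2\|\boldsymbol w_p\|_2}. \tag{10}$$

The squared entries of $\boldsymbol v_p$ and $\boldsymbol w_p$ are $t_i^{2/p}$ and $t_i^{2-2/p}$, and these two exponents are $1+\delta$ and $1-\delta$ in some order. Since $t_i^{1+\delta}\le t_i$ and $t\mapsto t^{1-\delta}$ is concave,

$$\|\boldsymbol v_p\|_2^2\|\boldsymbol w_p\|_2^2=\Big(\sum_it_i^{1+\delta}\Big)\Big(\sum_it_i^{1-\delta}\Big)\le1\cdot M\Big(\frac1M\Big)^{1-\delta}=M^\delta.\qquad\square \tag{11}$$

Note that the inequalities (9) correspond to Eqs. (28) and (35) of [6], while the length comparisons (26) and (27) of that paper are no longer needed. The right-hand side of (10) is the cosine of the angle between $\boldsymbol v_p$ and $\boldsymbol w_p$. Ikeda and Murata use this quantity to bound $\cos\eta$ alone, and (11) is the usual comparison of $p$-norms for it, written symmetrically in $p$ and $q$.

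The proof of the bounds is now complete. As a supplement, we show that (10) loses nothing in the worst case and that (11) costs at most a factor of two. Let $\boldsymbol g(\boldsymbol b)$ have entries $\operatorname{sgn}(b_i)|b_i|^{p-1}$, and put

$$\kappa=\min_{\|\boldsymbol b\|_p=1}\frac1{\|\boldsymbol b\|_2\|\boldsymbol g(\boldsymbol b)\|_2}. \tag{12}$$

**Theorem 2** *Let $M\ge2$ and $C=1$. Over all sets of examples with $\boldsymbol 0\notin F$, each of $\cos\theta$, $\cos\eta$ and $\cos\theta\cos\eta$ has minimum $\kappa$. Moreover,*

$$M^{-\delta/2}\le\kappa\le2M^{-\delta/2}. \tag{13}$$

**Proof** All three quantities are at least $\kappa$ by (10). Let $\boldsymbol b$ attain (12) and write $\boldsymbol g=\boldsymbol g(\boldsymbol b)$, so that $\boldsymbol g'\boldsymbol b=\|\boldsymbol g\|_q=1$. For the single example $\boldsymbol b$, we have $\cos\theta=1$ and $\cos\eta=\kappa$.

For the two examples $\boldsymbol b$ and $\boldsymbol g/\|\boldsymbol g\|_2^2$, every $\boldsymbol v\in F$ satisfies $\boldsymbol g'\boldsymbol v=1$. Hölder's inequality gives $\|\boldsymbol v\|_p\ge1$ and $\|\boldsymbol v\|_2\ge1/\|\boldsymbol g\|_2$, so $\boldsymbol v_p=\boldsymbol b$ and $\boldsymbol v_2=\boldsymbol g/\|\boldsymbol g\|_2^2$. Hence $\cos\theta=\kappa$ and $\cos\eta=1$.

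The lower bound in (13) follows from (11). For the upper bound, put $m=M-1$ and take the vector with entries $t_i^{1/p}$, where $t_1=1/2$ and $t_2=\dots=t_M=1/(2m)$. Then

$$\kappa^{-2}\ge\Big(\sum_it_i^{1+\delta}\Big)\Big(\sum_it_i^{1-\delta}\Big)=\frac{(1+m^{-\delta})(1+m^{\delta})}4\ge\frac{1+m^\delta}4\ge\frac{M^\delta}4.\qquad\square \tag{14}$$

## 5. CONCLUSIONS

The two angle bounds of Ikeda and Murata follow from a single inequality for the product of the cosines. Its proof needs only the first-order condition at a minimum and an elementary estimate of two power sums, and it applies to any nonempty closed convex set $F\subset\mathbb R^M$ that avoids the origin. For every $M$ and $p$, the resulting bound is within a factor of two of the best possible. A substantially better one would therefore require assumptions on the examples.
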